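# Rank-One Pursuit Can Stall in Entrywise $\ell_p$ Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to build a low-rank approximation is to subtract the best rank-one approximation of the residual and repeat. Under squared loss this produces the singular value decomposition. Temlyakov asks whether the procedure converges for every function in $L_p([0,1]^2)$, $1<p<\infty$. We show that it does not. For every $1<p\le 1.005$ there is a function on which each greedy choice is unique and the residual keeps almost all of its norm forever. Consequently, greedy deflation has no dimension-free guarantee for these robust losses, even on nearly low-rank matrices. The proof builds a path along which no rank-one atom makes noticeable progress, and then forces the exact algorithm to follow it.

## 1 Introduction

Many low-rank models are fitted one atom at a time. When the data contain outliers, the squared loss is often replaced by the entrywise $\ell_p$ loss with $p$ close to 1. The most direct method is then to subtract the best rank-one approximation in that loss and continue with the residual. One would like the number of steps to depend on the target rank and accuracy, and not on the size of the matrix.

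Temlyakov (2025) lists the infinite-dimensional form of this question as an open problem: does the $L_p$-greedy algorithm with the dictionary of products $u(x)v(y)$ converge for every $f\in L_p([0,1]^2)$, $1<p<\infty$? We answer it in the negative.

The question is closely related to the analysis of matrix pursuit by Khanna, Tschannen and Jaggi (2016). They reduce convergence to one quantity, the largest correlation between the gradient and a rank-one atom, and show that inexact steps can be made up for by further steps. Both ideas have analogues in our counterexample. We design a sequence of matrices on which the available progress is summable. We then correct, to any precision, the deviations of the algorithm from that sequence.

**Related work:** The case $p=2$ is due to Schmidt (1907), and Jones (1987) extended it to arbitrary dictionaries in Hilbert spaces. In $L_p$, pursuit converges for every dictionary if atoms are selected by a linear oracle, either with refitted weights (Temlyakov, 2001) or with line search (Ganichev and Kalton, 2003). For selection by exact minimization, Dilworth et al. (2008) prove weak convergence in $\ell_p$, and Livshits (2003) gives a divergent example in a specially built smooth Banach space. The results of Cancès et al. (2011) and Falcó and Nouy (2012) for rank-one dictionaries require either correction steps or more regularity than the $L_p$ loss has for $p<2$. Algorithms for $\ell_p$ low-rank approximation with provable guarantees use sketching or column selection (Song et al., 2017; Woodruff and Yasuda, 2023).

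Two devices below come from other areas. Moving a vector cheaply through many small changes is the mechanism behind divergent products of projections (Kopecká and Müller, 2014). The peeling in Proposition 7 is a simple form of the density-restoring partition of Göös et al. (2017).

**Contributions.**

- We give a counterexample to Temlyakov's question for each $1<p\le1.005$. It uses the full rank-one dictionary and involves no tie-breaking.
- We deduce that greedy deflation of finite matrices has no dimension-free guarantee in these norms.
- We prove a steering theorem, which realizes any sufficiently slow rank-one path within a run of the exact algorithm.

**Notation.** A *kernel* is a real function on a product $X\times Y$ of $\sigma$-finite spaces of rows and columns. We write $\|\cdot\|$ for the $L_p$ norm, $q=p/(p-1)$ and $F(a)=|a|^{p-1}\operatorname{sgn}a$. The *gain* of $h$ and the *best gain* at $f$ are
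$$G_f(h)=\|f\|^p-\|f-h\|^p,\qquad \Gamma(f)=\sup_{u,v}G_f(u\otimes v).$$
For $s\in\{p,2\}$, let $[\Psi]_s=\sup\langle\Psi,u\otimes v\rangle/(\|u\|_s\|v\|_s)$. The symbols $\lesssim$ and $\asymp$ hide constant factors.

## 2 Rank-One Pursuit in $L_p$

> **Algorithm 1** (Exact rank-one pursuit)
> Input: a kernel $R_0=f$. For $k=0,1,\dots$:
> 1. Choose a rank-one $h_k$ minimizing $\|R_k-h_k\|$.
> 2. Set $R_{k+1}=R_k-h_k$.

Minimizers exist, because $u_k\otimes v_k$ converges weakly whenever both factors do.

**Theorem 1.** *Let $1<p\le1.005$ and $0<\delta<1$. There is a nonzero $f\in L_p([0,1]^2)$ for which every choice of Algorithm 1 is unique and $\|R_k\|\ge(1-\delta)\|f\|$ for all $k$.*

**Discussion.** In a single step, Algorithm 1 does at least as well as a linear oracle followed by line search. Yet the latter method converges on this same $f$, by the theorem of Ganichev and Kalton. We have not optimized the constant $1.005$, and we make no claim for larger $p$.

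### 2.1 Relationship with finite matrices

**Corollary 2.** *For $p,\delta$ as above there is an integer $r$ with the following property. For every $T$, some nonzero finite matrix $M$ is within $\delta\|M\|$ of a matrix of rank $r$, but $T$ steps of Algorithm 1 always leave a residual of norm at least $(1-\delta)\|M\|$.*

## 3 Paths of Small Gain

**Definition 3.** A sequence of kernels $(f_t)$ is a *quiet path* if each $e_t=f_t-f_{t+1}$ has rank at most one and, for some $a>0$ and all large $t$, there are $\gamma_t\le A_t\le1$ with
$$\Gamma(f_t),\Gamma(f_{t+1})\le\gamma_t,\qquad\|e_t\|^p\le A_t,\qquad A_t\gamma_t\le t^{-2-a}.$$

**Theorem 4.** *For $1<p\le1.005$ there is a quiet path for which a subsequence of $\|f_t\|$ has a finite positive limit.*

For $p<2$, a small change to a zero entry costs much more than the same change to a nonzero entry. Our kernels contain a low-rank factor, the *shield*, whose zeros no useful rank-one atom can avoid. To move such a kernel, we temporarily cover some zeros with small noise, in a region where the gradient has little rank-one structure. Many such moves replace a normalized sum of $n$ sign matrices by a sum of $4n$ new ones, at total cost about $n^{-1/4}$.

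## 4 Steering the Exact Oracle

**Theorem 5.** *Let $1<p<5/4$ and let $(f_t)$ be a quiet path. For every large $t_0$ there is a kernel $f$ on enlarged spaces, with $\|f\|\le\|f_{t_0}\|+o(1)$ as $t_0\to\infty$, on which every choice of Algorithm 1 is unique and $\inf_k\|R_k\|\ge\limsup_t\|f_t\|$.*

We attach a sequence of small *gadgets* in new rows and columns. The algorithm consumes them in order, and each one makes a prescribed small change to the main block. Until its turn, a gadget has no effect on the greedy choice, so it can be designed after the earlier steps are known. For a large step, gadgets write the two factors into a spare row and column. Eliminating this border then subtracts their product, as in Gaussian elimination.

All proofs are in the appendix.

## Conclusion and Future Work

Exact rank-one deflation can fail to converge under a robust entrywise loss. Our construction needs $p$ close to 1 in order to absorb polynomial losses in Theorem 4. Whether divergence occurs for every $p<2$ is not decided here.

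## A Proofs

We use two classical inequalities.

- Bonami (1970): a polynomial $g$ of degree $D$ in independent uniform signs satisfies $\|g\|_k\le(k-1)^{D/2}\|g\|_2$ for $k\ge2$.
- Burkholder (1973), combined with Minkowski's inequality: martingale differences satisfy $\|\sum d_k\|_q^2\lesssim\sum\|d_k\|_q^2$ for $q\ge2$.

### A.1 Basic inequalities

Define
$$D_f(h)=p\langle F(f),h\rangle-G_f(h)\asymp\int h^2(|f|+|h|)^{p-2}.$$
Thus $D_f(h)\lesssim\|h\|^p$, and $D_f(\lambda h)\lesssim|\lambda|^pD_f(h)$ for $|\lambda|\le1$. Also $D_f(h)\lesssim D_f(h')+D_f(h'')$ if $|h|\le|h'|+|h''|$. By Hölder's inequality, the contribution of a set $E$ to $D_f(h)$ is
$$\gtrsim\|h1_E\|^2(\|f1_E\|+\|h1_E\|)^{p-2}.\tag{1}$$
The gain is an integral, so we may speak of the gain on a set. A rank-one kernel gains at most $\Gamma(f)$ on any rectangle.

**Proposition 6.** *Let $c>0$.*

(a) *For rank-one $h$, $|\langle F(f),h\rangle|\le cD_f(h)+C_c\Gamma(f)$. Hence $[F(f)]_p^q\lesssim\Gamma(f)$ and $D_f(h)\lesssim\Gamma(f)+|G_f(h)|$.*

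(b) *For any kernel $d$, $D_{f-d}(h)\lesssim D_f(h)+D_f(d)$ and $\Gamma(f-d)\lesssim\Gamma(f)+D_f(d)$.*

(c) *Split $f$ into groups of columns $f^k$ with $\|f^k\|\le\eta$. If $\sum_k\|u^\top F(f^k)\|_q^2\le(\eta^{p-1}\delta\|u\|)^2$ and $\delta=O(1)$, then $G_f(u\otimes v)\le C\eta^p\delta^2-\frac12D_f(u\otimes v)$.*

*Proof.* (a) Use $G_f(\pm\lambda h)\le\Gamma(f)$ with a small constant $\lambda$.

(b) The first bound holds pointwise, by considering whether $|d|\le(|f|+|h|)/2$. It also gives $D_f(h)\lesssim D_{f-d}(h)+D_f(d)$. Next, $|F(f-d)-F(f)|\lesssim|d|(|f|+|d|)^{p-2}$. Splitting according to whether $|d|\le\lambda|h|$ yields
$$|\langle F(f-d)-F(f),h\rangle|\le cD_f(h)+C_cD_f(d).$$
Combine this with (a).

(c) Scale to $\eta=1$, and let $z_k$ be the norm of $u\otimes v$ on group $k$. The linear term is at most $p\sum\delta_kz_k$ with $\sum\delta_k^2\le\delta^2$. Apply (1) and $\delta_kz\le cz^2(1+z)^{p-2}+C_c\delta_k^2$. ∎

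### A.2 Proof of Theorem 4

Here $q\ge201$.

**Labels.** A *label of size $r$* is the kernel $(x,y)\mapsto y(x)$, where $x$ is uniform on $[r]$ and $y$ has $r$ i.i.d. coordinates. It is a *sign label* if these are uniform signs. Different labels use independent variables, and $X,Y$ are the products over all labels used. Fixing $x$ splits a label into $r$ rank-one pieces.

A centered label $\varphi$ has $[\varphi]_2=\|\varphi\|_2/\sqrt r$. By Minkowski's inequality, $[\cdot]_2$ and $[\cdot]_p$ are multiplicative over kernels in independent variables. Riesz–Thorin interpolation gives
$$[\Psi]_p^q\lesssim\|\Psi\|_\infty^{q-2}[\Psi]_2^2.\tag{2}$$

A *shield* with parameters $(P,\theta)$ is $B=\chi+\xi$. Here $\chi$ is a product of $L$ sign labels whose sizes multiply to $P$. The label $\xi$ has size $\theta P$, takes each value $\pm1$ with probability $\theta/2$, and is otherwise zero. Thus $[\chi]_2=[\xi]_2=P^{-1/2}$.

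For $n$ a power of 4, put
$$Z_n=n^{-1/2}\Big(\sum_{i\le n}\alpha_i+\sum_{1\le i\le\log^2n}2^{-i}\alpha_i'\Big),$$
with distinct sign labels of size $n^2$. We call the second sum the *smoother*.

**Schedule.** A *round* replaces the factor $Z_n$ by $\eta Z_{4n}$, where $\eta$ is either 1 or a new sign label of size $n^2$. Fix a small $c_0>0$. Epoch $m$ starts from $B_1\cdots B_mZ_n$, with $\theta_m\ge n^{-c_0}$, and has three parts.

1. Perform $L$ rounds with new labels $\eta$. Their product is $\chi_{m+1}$.
2. Replace $\chi_{m+1}$ by $B_{m+1}$, with $\theta_{m+1}=n^{-\lceil q\rceil}$.
3. Perform rounds with $\eta=1$ until $\theta_{m+1}\ge n^{-c_0}$.

Start with $n$ large and with $B_1$ as such an epoch would produce it. An epoch raises $n$ to a power between 2 and $2q/c_0$. So, for a sufficiently large constant $L$, throughout epoch $m$ we have
$$n^{-c_0}\le\theta:=\theta_m\le n^{-\Omega(1)},\qquad P:=P_m\ge n^{4q},\qquad m=O(\log\log n).$$
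We write $\lessapprox$ to hide factors $\theta^{-C}n^{o(1)}$, where $C$ depends only on $p$. We choose $c_0$ so that these factors are at most $n^{0.005}$.

Let $H$ be the factor multiplying $Z_n$ at the start of a round. Let $\Pi=n^{O(1)}$ be the product of the sizes of all labels in its factors $\chi_l$. Then $H$ is integer valued and is a sum of at most $2^{m+1}$ monomials. Each monomial is a sum of at most $\Pi$ rank-one pieces with disjoint rows, values in $\{0,\pm1\}$, and supports of measure $1/\Pi$.

Call a function of the pairs $(\chi_l,\xi_l)$ and of other labels *odd* if it changes sign whenever one pair is negated. (A factor $\xi_{m+1}$ not yet introduced is omitted.) Expanding each pair in the basis $\chi,\xi,\chi\xi^2$ shows that odd kernels satisfy
$$[\Psi]_2\lessapprox\Pi^{-1/2}\max[\Psi']_2,\qquad[\Psi]_p\lessapprox\Pi^{-1/q}\max[\Psi']_p,\tag{3}$$
where $\Psi'$ ranges over the kernels obtained by fixing the values of all pairs. Finally, let $\kappa$ be a new sign label of size $n^{23}\Pi$.

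**Proposition 7.** *Let $\Psi=\Psi_0+\kappa\Psi_1$, where $\Psi_0,\Psi_1$ are functions of the other labels, bounded by $n$, and $\Psi_0$ is odd. Let $h$ have rank one and $\|h\|\le2n$. Suppose $|f|\le n$ everywhere, and $|f|\le2b$ wherever $B_m=0$ and $h\ne0$. Then for fixed $c>0$,*
$$|\langle\Psi,h\rangle|-cD_f(h)\lessapprox[\Psi]_p^q+b^{2-p}[\Psi]_2^2+n^{-q}/\Pi.$$

*Proof.* Write $h=u\otimes v$ with $\|u\|=\|v\|$, and let $N$ be a sufficiently large power of $n$. By Hölder's inequality we may discard sets of measure at most $N^{-1/2}$, and all rows and columns where $|u|$ or $|v|$ lies outside $[1/N,N]$. Dyadic decomposition leaves $O(\log^2n)$ rectangles, on each of which $|h|\asymp z$ for some $z$.

Write $B_m=\chi+\xi$, with row variables $x_\chi,x_\xi$. In each rectangle, repeatedly split off any value of $x_\xi$ that carries at least a $\theta^3$ fraction of the remaining rows. After $O(\theta^{-3}\log n)$ steps, the remainder is negligible or has no such value.

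In the latter case, consider the fraction of remaining rows on which $B_m=0$ in a random column. Given the column variables of $\chi$, it is an average of independent $[0,1]$ variables of mean $\theta/2$, with weights at most $\theta^3$. By Hoeffding's inequality it is at least $\theta/4$, except on columns of measure $e^{-1/(8\theta)}$, which we discard.

In a piece with $x_\xi$ fixed, split the columns by the value of $\xi$. If $\xi\neq0$, peel the values of $x_\chi$ in the same way. On the remainder, the row average of $\chi$ is a polynomial of degree $L$ with second moment at most $\theta^3$. By Bonami's inequality it lies in $[-\frac12,\frac12]$ outside a superpolynomially small set of columns. So $B_m=0$ on at least a quarter of each retained column.

We obtain $\lessapprox1$ rectangles $Q$, of two kinds.

*First kind: $B_m=0$ on at least a $\theta/4$ fraction of $Q$.* The contribution to $D_f(h)$ is $\gtrsim\theta|Q|z^2(b+z)^{p-2}$. Bound the linear term by $C[\Psi]_2z|Q|^{1/2}$ if $z\le b$, and by $C[\Psi]_pz|Q|^{1/p}$ otherwise. Young's inequality gives the first two terms of the claim.

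*Second kind: $x_\xi$ is fixed, and either $\xi=0$ or $x_\chi$ is also fixed.* Fixing $x_\xi$ contributes a factor $(\theta P)^{-1/2}$ to $[\Psi1_Q]_2$. The factor $P^{-1/2}$ in (3) remains, either by oddness in $\chi$ or because $x_\chi$ is fixed. Also $[\kappa]_2\le\Pi^{-1/2}$. Hence $[\Psi1_Q]_2^2\lessapprox n^2/(\Pi P)$. If $z\ge n^{2q}$, then $cD_f(h)$ dominates pointwise. Otherwise the contribution to $D_f(h)$ is $\gtrsim n^{-2q}z^2|Q|$, and the difference is $\lessapprox n^{2q+2}/(\Pi P)\le n^{-q}/\Pi$. ∎

**Proposition 8.** *Let $Z=W+\varphi$ depend on $O(n)$ sign labels of size at least $n^2$, with $|\varphi|\lesssim n^{-1/2}$. Let $W$ be a linear combination of products of labels, each product having a private label that occurs nowhere else in $Z$. Suppose its coefficients are $O(n^{-1/2})$, that $\Omega(n)$ of them have the same modulus $\lambda\asymp n^{-1/2}$, and that the moduli $\lambda2^{-i}$, $1\le i\le\log^2n$, also occur. Then*
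$$[F(Z)]_p\lesssim n^{-1/2},\qquad[F(Z)]_2\lesssim|\mathbb E\varphi|+n^{-3/4},\qquad\Pr(|Z|\le z)\lesssim z+2^{-\log^2n}.$$

*Proof.* Up to an error $O(2^{-\log^2n})$, we can write $W$ as $\lambda(S+U)+W'$ with independent terms. Here $S$ is a sum of $M\asymp n$ signs, $U$ is uniform on $[-1,1]$, and $W'$ is symmetric. The density of $\lambda(S+U)$ is bounded, which proves the third claim.

Put $\bar F(z)=\mathbb EF(z+W')$ and $\Phi(z)=\mathbb E\bar F(z+\lambda S+\lambda U)$. Then $\Phi(0)=0$. If $S'$ is a sum of $M+1$ signs, summation by parts gives
$$\Phi'(z)=\frac{\mathbb E[S'\bar F(z+\lambda S')]}{\lambda(M+1)}.$$
So $\Phi'=O(1)$ on bounded intervals. Since $|k|\Pr(S'=k)=O(1)$ and $\bar F$ is increasing, telescoping gives $|\Phi'(z)-\Phi'(0)|\lesssim n^{-1/2+(p-1)/2}$ for $|z|\lesssim\lambda$. Hence $|\mathbb EF(Z)|\lesssim|\mathbb E\varphi|+n^{-3/4}$.

Distinct products of labels send a row function to orthogonal column functions, and each nonconstant product has $[\cdot]_2\le1/n$. Therefore $[F(Z)-\mathbb EF(Z)]_2\lesssim1/n$, which proves the second claim.

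For the first claim, let $\|u\|=1$ and $g=u^\top F(Z)$. For rows $x,x'$, let $J$ be the set of labels whose row variables agree. Then
$$K(x,x'):=\mathbb E_y\big[F(Z(x,y))F(Z(x',y))\big]=\big\|\mathbb E[F(Z)\mid J]\big\|_2^2\lesssim(1+|J|)^2/n.$$
The bound is trivial for $|J|>\sqrt n$. Otherwise, the terms whose private labels lie outside $J$ form a symmetric sum, and the rest is $O((1+|J|)/\sqrt n)$. Monotonicity of $F$ lets us insert an auxiliary $\lambda U$ and apply the bound on $\Phi'$.

Since $\Pr(|J|\ge k)\le(C/n)^k$, we get $\|g\|_2^2\le\|K\|_q\lesssim1/n$. For a constant $D$, the part of $g$ of degree at most $D$ has $L_q$ norm $O(n^{-1/2})$, by Bonami's inequality. For the remaining part, the corresponding kernel $K$ vanishes unless $|J|>D$. That part therefore has $L_2$ norm $O(n^{-D/(2q)})$, and its $L_{2q}$ norm is $O(1)$. Hölder's inequality finishes the proof when $D$ is large. ∎

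Set $\gamma=n^{11-q/2}/\Pi$. Let $I$ be a set of at most five sign labels outside $H$, whose sizes have product $\rho\lesssim n^{10}$. A *cell* is an event fixing their values.

**Proposition 9.** *Let $\Omega$ be a cell and $g\in\{n^{-3/4},n^{-1/2}\}$. Suppose that for all $z$ between $0$ and $\ell$, the restriction of $Z+z1_\Omega$ to every cell satisfies the hypotheses of Proposition 8, with $|\mathbb E\varphi|\lesssim g$ on $\Omega$. Then $HZ$ can be joined to $H(Z+\ell1_\Omega)$ by $\lessapprox|\ell|g/\gamma+n^{33}\Pi$ rank-one steps $e$. Each has $\|e\|^p\le n^{0.36}\gamma$, and $\Gamma\lessapprox\gamma$ throughout.*

*Proof.* Put $s=\gamma\rho\Pi/g$ and define $b$ by $b^{2-p}=s/g$. Since $q\ge201$,
$$s^{p-1}\le n^{-0.39},\qquad b\le n^{23-q/2},\qquad b/s\ge n^{11/(q-2)}.$$
First add the *cover* $b\kappa1_\Omega$, in $\rho n^{23}\Pi$ rank-one pieces. Then add $\ell H1_\Omega$ in $\lceil|\ell|/s\rceil$ equal sweeps. A sweep treats the monomials of $H$ in turn, splitting their pieces further by the row variables of $I$. Finally remove the cover. The number of steps is as claimed. A sweep step has $\|e\|^p\le s^p/(\rho\Pi)=\gamma s^{p-1}/g\le n^{0.36}\gamma$, and a cover step has $\|e\|^p\le\gamma$.

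At any moment the rows split into two sets, on each of which the kernel agrees with $HZ'$ or with
$$f=HZ'+(b\kappa+J)1_\Omega.$$
Here $Z'=Z+z1_\Omega$, and $J$ is odd with $|J|\le2^{m+1}s\le b/2$. We bound $\Gamma(f)$. The same argument applies to $HZ'$, with the extra terms absent.

Let $F_C$ be $F(f)$ with the labels of $I$ frozen at the cell $C$. We claim that
$$[F_C]_p^q\lessapprox n^{-q/2}/\Pi\quad\text{for every }C,\qquad[F_\Omega]_2^2\lessapprox g^2/\Pi.\tag{4}$$
For $F(H)F(Z')$, this follows from (3) and Proposition 8. On $\Omega$, the difference $F(f)-F(HZ')$ has three parts.

- The part odd in $\kappa$ is $O(b^{p-1})$ and has $[\cdot]_2^2\lesssim b^{2(p-1)}n^{-23}/\Pi$.
- The part even in $\kappa$, restricted to $|Z'|<\sqrt b$, obeys the same bounds up to $\lessapprox$. Indeed it is odd, and this event has probability at most $n^{-23}$.
- The rest is odd. It is $\lessapprox sb^{p-2}=g$ where $H=0$, and $\lesssim b^{p/2}\le g$ where $|H|\ge1$.

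By (2) and (3), each part satisfies (4).

Let $\varpi$ be the product of the labels of $I$, signed to equal 1 on $\Omega$. Then
$$F(f)=\varpi F_\Omega+\sum_{C\ne\Omega}1_C\,(F_C-\varpi(C)F_\Omega).$$
Apply Proposition 7 to the first term, using $[\varpi F_\Omega]_2^2=[F_\Omega]_2^2/\rho$. Each other cell is a disjoint union of $\rho$ rectangles, on which $f$ vanishes wherever $B_m$ does. Apply Proposition 7 with $b=0$ to the restriction of $h$ to each of them. Only $\|h\|\le2\|f\|$ can have positive gain, so
$$\Gamma(f)\lessapprox\rho n^{-q/2}/\Pi+b^{2-p}g^2/(\rho\Pi)\lesssim\gamma.\qquad∎$$

*Proof of Theorem 4.* **One round.** Measure coefficients in units of $n^{-1/2}$, and let $N=2\lceil n^{1/4}\rceil$. New sign labels have size $16n^2$, except for $\eta$. Begin by adding the smoother of $\eta Z_{4n}$ and a *ladder* of $N$ new labels with coefficients $0,1/N,\dots,(N-1)/N$. At the end, remove the ladder and the old smoother. These operations use Proposition 9 $O(N)$ times, with $|\ell|\le g=n^{-1/2}$.

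Suppose two sign-valued terms $\alpha,\beta$ have coefficients $z+1/N$ and $z$. Swapping these coefficients changes the sum only where $\alpha\ne\beta$, and there the two terms add up to $\pm1/N$. We perform the swap cell by cell, with $I$ the set of labels in $\alpha$ and $\beta$.

The ladder transfers a coefficient $k/N\le1$ from a term $\alpha$ to an unused term $\alpha'$ in $2k$ swaps. Swap $\alpha$ down the ladder to 0, and then swap $\alpha'$ up to $k/N$. This restores the ladder.

Treat the $n$ main labels one at a time. Transfer the coefficient 1 of the label to
$$\tfrac12(\beta_1\beta_3+\beta_1\beta_4+\beta_2\beta_3-\beta_2\beta_4),$$
which is a sign-valued function of four new labels. Then regard this as four terms with coefficient $\frac12$, and transfer each to $\eta$ times a new label. The result is the main part of $\eta Z_{4n}$.

In each swap, $|I|\le5$. Every other term contains a label outside $I$, so it has mean zero on the cell. Put into $\varphi$ the two terms being swapped, their partial modification, and all terms in $\beta_1,\dots,\beta_4$. At all times, $\Omega(n)$ old or new main terms are present together with their smoother. So Proposition 9 applies with $g=n^{-3/4}$ and $|\ell|\lesssim n^{-3/4}$. There are $O(n^{5/4})$ swaps, and the round takes $\lessapprox n^{-1/4}/\gamma$ steps.

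**A new shield.** Let $H_\lambda=B_1\cdots B_m(\chi_{m+1}+\lambda\xi_{m+1})$. Raise $\lambda$ from 0 to 1 in $\lceil n^{q+1}\rceil$ sweeps, expanding each increment of $H_\lambda Z_n$ into monomials and then into rank-one pieces. A sweep has $\lessapprox\theta_{m+1}n^3\Pi$ pieces. So there are $\lessapprox n^4\Pi$ steps in all, each with $\|e\|^p\le\gamma$.

On each of two row sets, the kernel is $f=H_\lambda Z_n+J$ with $J$ odd and $|J|\le b:=n^{-q}$. The difference $F(f)-F(H_\lambda)F(Z_n)$ is odd and $O(1/n)$. Hence $[F(f)]_p^q\lessapprox n^{-q/2}/\Pi$ and $[F(f)]_2^2\lessapprox1/\Pi$. Proposition 7 gives $\Gamma(f)\lessapprox\gamma$.

**Counting.** The quantity $T_n=n^{-0.24}/\gamma$ grows at least geometrically from round to round and is $n^{O(1)}$. So steps made at parameter $n$ have index $t\le T_n$. With $\gamma_t=n^{0.01}\gamma$ and $A_t=n^{0.36}\gamma$,
$$A_t\gamma_t=n^{-0.11}T_n^{-2}\le t^{-2-a}$$
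for some $a>0$. At the start of an epoch the norm is $\|Z_n\|\prod_l\|B_l\|$. This has a finite positive limit, by the central limit theorem and $1\le\|B_l\|\le1+O(\theta_l)$. ∎

### A.3 Proof of Theorem 5

Write $a=20\tau$, assuming $\tau\le0.01$. By increasing $A_t$ and $\gamma_t$, we may assume $A_t\gamma_t=t^{-2-a}$, so that $\gamma_t\ge t^{-3}$. Put $\sigma_j=j^{-1-\tau}$. Working *in unit $j$* means dividing all kernels by $\sigma_j^{1/p}$.

We choose a small $\mu$, then a much smaller $\varepsilon$, and then a large $t_0$. A quantity is $o(1)$ if it tends to zero uniformly as $t_0\to\infty$. It is $o_\varepsilon$ if it can be made arbitrarily small by the choice of $\varepsilon$ and $t_0$, and $o_\mu$ if this can be done by the choice of all three.

**The space.** Add to $X$ a spare row $r_*$ and, for each $j\ge t_0$, 28 rows for gadget $j$. Each added row has measure 1. Then take the product with the uniform probability space of *copy variables* $\omega_j\in\{1,2,3\}$, $j\ge t_0$. From now on, an added row includes all its copies. Do the same to $Y$, with a spare column $c_*$. A function is *visible at time $j$* if it vanishes on the gadgets $k\ge j$ and does not depend on their copy variables.

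**Gadgets.** Work in unit $j$. Name the gadget's rows $r_0,\dots,r_9,o_1^\pm,\dots,o_9^\pm$, and identify them with their indicators. Define, on its rows and likewise on its columns,
$$a_0=\lambda_0r_0+\varepsilon\sum_{i=1}^9(o_i^+-o_i^-),\qquad a_i=\lambda_ir_i+\varepsilon(o_i^++o_i^-).$$
With $\Delta=(8-2^{p+1})\varepsilon^{2p}>0$, choose $\lambda_i>0$ so that $\|a_0\|^{2p}=1+9\Delta$ and $\|a_i\|^{2p}=1+i\Delta/10$ for $i\ge1$.

Call $a_0\otimes a_0$ the *key*, and call the ten entries $\lambda_i^2$ *tokens*. The key overlaps $a_i\otimes a_i$ in a $2\times2$ block, and this reduces the $p$th power of the norm of their sum by $\Delta$. So the key has gain exactly 1. The block $a_i\otimes a_i$ has gain at most $1-\Delta/10$ while the key is present, and gain $1+i\Delta/10$ afterwards.

For $k=1,2,3$, put
$$\pi_k(\omega)=\frac{2^{q-1}1_{\omega=k}-1_{\omega\ne k}}{2^{q-1}-2}.$$
Then $\sum_k\pi_k=1$ and $\mathbb EF(\pi_k)=0$. Let $d=w\otimes z$ be visible at time $j$, with $\|w\|=\|z\|=o(1)$. Multiplying $w$ and $z$ by these functions of their $j$th copy variables gives nine pairs $(w_i,z_i)$ with $\sum_iw_i\otimes z_i=d$. The gadget *carrying $d$* is
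$$K_j=a_0\otimes a_0+\sum_{i=1}^9\big(a_i\otimes a_i+w_i\otimes a_i+a_i\otimes z_i\big).$$
The last two terms are its *arms*. Subtracting the key and the nine kernels $g_i=(a_i+w_i)\otimes(a_i+z_i)$ from $V+K_j$ leaves $V-d$.

Let $\beta_{kl}$ be the unscaled norm of $\sum_jK_j$ on the rows of gadget $k$ and the columns of gadget $l$. We will arrange that
$$\sum_{l\ne k}(\beta_{kl}^{p-1}+\beta_{lk}^{p-1})=o(\sigma_k^{1/q}).\tag{5}$$

The functions $F(w_i)$ of successive gadgets are martingale differences. Let $u$ vanish on the gadgets $k\ge j$, and let $\bar u$ be its average over their copy variables. Burkholder's inequality and duality give
$$\sum_{k\ge j}\|u^\top F(K_k)\|_q^2\lesssim\eta^{2(p-1)}\|u-\bar u\|^2,\tag{6}$$
where $\eta=o(1)$ bounds the norms of the arms in unit $j$.

**Positions.** A *position at time $j$* is a visible kernel that has the form $V=M+L+S+E$ in unit $j$, where:

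- $M$ is supported on $X\times Y$, with $\Gamma(M)=o(1)$.
- The border $L$ has a part on $r_*\times Y$ of norm at most $\mu+o(1)$, and a part on $X\times c_*$ whose norm has $p$th power at most $1-\mu^p+o(1)$. Its corner is $o(1)$.
- $S$ is a sum of some of the nine blocks $a_i\otimes a_i$ of gadget $j-1$.
- $\|E\|=o(1)$.

Below, $f$ denotes either $V$ or $V+\sum_{k\ge j}K_k$. The gadgets $k\geq j$ are called *hidden*.

**Proposition 10.** *Let $e=u\otimes v$ and $h$ have rank one, with $G_f(h)\ge G_f(e)$. Put $R=f-e$ and $\nu=\|F(R)v\|_q+\|u^\top F(R)\|_q$. Let $x$ and $\zeta$ be the norms of $h-e$ and $R$ on the union of an added row $r$ and an added column $c$. Let $\varrho>0$ be the modulus of the mean of $h$ on $r\times c$.*

(a) *If $\nu=0$ and $(x+\zeta)^{2-p}[F(R)]_p/\varrho$ is sufficiently small, then $h=e$.*

(b) *If $\Gamma(R),\|u\|,\|v\|,1/\varrho$ are $O(1)$ and $x+\zeta$ is sufficiently small, then $\|h-e\|\lesssim\nu^{q-1}+\zeta$.*

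*Proof.* Since $G_R(h-e)\ge0$, (1) gives $x^2(x+\zeta)^{p-2}\lesssim\langle F(R),h-e\rangle$. Write $h=u'\otimes v'$, use subscripts for means, and normalize so that $|u_r'|=|v_c'|=\sqrt\varrho$. Put $c_1=v_c/v_c'$ and $c_2=u_r/u_r'$. Averaging over $c$ and over $r$ shows that $\dot u=u'-c_1u$ and $\dot v=v'-c_2v$ have norm at most $x/\sqrt\varrho$. Moreover,
$$h-e=\dot u\otimes\dot v+c_1u\otimes\dot v+c_2\dot u\otimes v+(c_1c_2-1)e.$$
In (a), only the first term pairs with $F(R)$, which forces $x=0$ and hence $h=e$. In (b), we obtain $\|h-e\|\lesssim x$ and $x^2(x+\zeta)^{p-2}\lesssim x^2+\nu x$. So either $x\le\zeta$ or $x^{p-1}\lesssim\nu$. ∎

Call the tokens present in $f$, and the block $X\times c_*$, *spikes*. Distinct spikes have disjoint rows and disjoint columns.

**Proposition 11.** *Let $h$ be a rank-one maximizer of $G_f$, with gain at least 1. Then $\Gamma(f)=O(1)$, and there is a spike of norm $1+o_\mu$ in whose column $h$ gains at least $1-o_\mu$. In that column, $\|h-f\|=o_\mu$ on the spike, and $\|h\|=o_\mu$ on any set of other rows on which $\|f\|=o_\mu$. If the spike is a token, then $\|h-f\|=o_\mu$ on its whole row and column. Otherwise $h$ has norm $\gtrsim\mu$ on $r_*\times Y$.*

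*Proof.* Let $N$ be $f$ with the spikes and $r_*\times Y$ set to zero. The columns $N^k$ of each hidden gadget have norm $O(\varepsilon)$. By (5), Schur's test and (6),
$$\sum_k\|u^\top F(N^k)\|_q^2\lesssim\varepsilon^{2(p-1)}\|u\|^2.\tag{7}$$
Apply Proposition 6(c) to the hidden columns and rows, and Proposition 6(b) to the visible block. This gives $\Gamma(N)\lesssim\varepsilon^p$.

Write $h=u\otimes v$ and $\lambda=\varepsilon^{1/10}$. Call a token *heavy* if $u$ has norm at least $\lambda\|u\|$ on its row. Count $X\times c_*$ as heavy too. On the other token rows, the squared norms of $u$ sum to at most $\lambda^{2-p}\|u\|^2$. By (7) and Proposition 6(c), the total gain in their columns is $o_\varepsilon$.

Let $Q$ be the rectangle spanned by the heavy spikes, and let $g_*\le\mu^p+o(1)$ be the gain on $r_*\times Y$. The gain outside $Q$ is at most $g_*+o_\varepsilon$. So the gain on $Q$ is positive, and $\|h1_Q\|=O(1/\lambda)$. On $Q$, the part of $f$ off the spikes has norm $O(\varepsilon/\lambda^2)$, so it affects the gain by $o_\varepsilon$.

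Let $m_k\le1+o_\varepsilon$ and $t_k$ be the norms of $f$ and $h$ on heavy spike $k$, and put $s_k=t_k^{p/2}$. Since $h$ has rank one, its two blocks between spikes $k$ and $l$ cost at least $2s_ks_l$. Hence
$$G_f(h)\le g_*+o_\varepsilon+\sum_ks_km_k^{p/2}\psi(t_k/m_k)-\Big(\sum_ks_k\Big)^2,\qquad\psi(z)=\frac{1+z^p-|1-z|^p}{z^{p/2}}.$$
We have $\psi\le2$, with equality only at $z=1$, because $|1-z^{p/2}|<|1-z|^{p/2}$ for other $z>0$. Also $\psi$ tends to zero at $0$ and at $\infty$. Thus $\Gamma(f)=O(1)$. Since $G_f(h)\ge1$, some spike $i$ has $m_i,t_i=1+o_\mu$, and $\sum_{k\ne i}s_k=o_\mu$.

The gain outside column $i$ is therefore at most $o_\mu$. Inside that column, the spike contributes at most $m_i^p$, and any set of other rows contributes at most $\Gamma(N)$. This proves the claims about the column.

Suppose spike $i$ is a token, and normalize $\|u\|=1$. By (5), $f$ has norm $o_\varepsilon$ on the rest of its row and column, so $u$ has norm $o_\mu$ off that row. Let $y$ be the norm of $v$ on the other columns. The gain there is nonnegative by optimality, and it is at most $o_\mu y+o_\varepsilon-cy^p$. Hence $y=o_\mu$.

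Suppose instead that spike $i$ is $X\times c_*$. In the displayed bound, each term $k\ne i$ is $o_\mu s_k$ and is absorbed by $-2s_is_k$. So $1\le g_*+m_i^p+o_\varepsilon$, which gives $g_*\ge\mu^p/2$. The last claim follows by convexity and Hölder's inequality. ∎

**Proposition 12.** *Let $f=V+\sum_{k\ge j}K_k$. If $\Gamma(V)<1$, the key of gadget $j$ is the unique maximizer of $G_f$. If $\Gamma(V)>1$, then $G_f$ and $G_V$ have the same maximizers, and these are visible.*

*Proof.* The key of gadget $j$ has gain 1, so Proposition 11 applies to any maximizer $h$.

*The spike is a hidden token.* Let $e$ be its block. If $e$ is a key, then $\nu=0$ in Proposition 10. Indeed, its own gadget cancels between $o_i^+$ and $o_i^-$, and later arms cancel because $\mathbb EF(\pi_k)=0$. So $h=e$. As $\sigma_k$ is strictly decreasing, this must be the key of gadget $j$.

If $e$ is not a key, then $\nu,\zeta=o(1)$, and Proposition 10(b) gives $\|h-e\|=o(1)$. The gain is then at most $1-\Delta/10+o(1)$, which is impossible.

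*The spike is visible.* Let $u^\circ,v^\circ$ be the factors of $h$ restricted to the non-hidden rows and columns, normalized so that $\|u^\circ\|=\|v^\circ\|\ge\frac12$. Let $\bar u,\bar v$ be their averages over the hidden copy variables. Put $\delta_u=\|u^\circ-\bar u\|/\|u^\circ\|$, and define $\delta_v$ likewise. Let $x_k,y_k$ be the norms of the factors of $h$ on hidden gadget $k$, and put $\phi(z)=z^2(\eta+z)^{p-2}$. We bound the gain on four rectangles.

On the non-hidden rows and columns, it equals
$$G_V(\bar u\otimes\bar v)-D_{V-\bar u\otimes\bar v}(u^\circ\otimes v^\circ-\bar u\otimes\bar v),$$
because the linear term averages to zero. Proposition 11 supplies a row and a column of this rectangle on which $h$ has norm $\gtrsim\mu$. On both, $V$ has norm $O(1)$. So does $h$, since its total gain is positive and $\Gamma(f)=O(1)$. Subtracting the average in one factor is an operator of norm at most 2. Hence (1) shows that the $D$ term is $\gtrsim\mu^2(\delta_u^2+\delta_v^2)$.

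On the two mixed rectangles, (6) and Proposition 6(c) bound the gain by
$$o(1)(\delta_u^2+\delta_v^2)-c\sum_k(\phi(x_k)+\phi(y_k)).$$

On the hidden rows and columns, the gain is at most $\sum_{k,l}b_{kl}x_ky_l$, where $(b_{kl})$ has bounded row and column sums by (5). Proposition 11 gives $x_k=o_\mu\|u^\circ\|$. Optimality on the columns of gadget $l$ gives $y_l\|u^\circ\|=O(1)$. So $x_ky_l=o_\mu$. Considering whether $\max(x_k,y_l)$ is below a small threshold, we get $x_ky_l\le o_\mu(\phi(x_k)+\phi(y_l))$.

Summing, $G_f(h)\le G_V(\bar u\otimes\bar v)$, with strict inequality unless $h$ is visible. A visible kernel has the same gain for $f$ and for $V$. The same argument applies with no hidden gadgets, and both claims follow. ∎

By Proposition 12, we can define the run using visible kernels alone and check (5) afterwards. We will use that a kernel of rank $k$ is a sum of $k$ rank-one kernels of no larger norm, which vanish on its zero rows and columns. This follows by taking an Auerbach basis of its column space.

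**Proposition 13.** *Let $V$ be a position with $S=0$ and $\Gamma(V)<1$, and let gadget $j$ carry $d$. The next ten steps are unique. They leave $V-d$ plus an error of rank at most 18 and norm at most $\|d\|^2$, in unit $j$.*

*Proof.* The first step removes the key. While a block $a_i\otimes a_i$ remains, the best visible gain is at least $1+\Delta/10-o(1)$.

The spike of a maximizer cannot be $X\times c_*$. Suppose it were. Normalize the two factors to have equal norms off the gadgets, and let $x,y$ be their norms on the gadgets. As above, $xy=o_\mu$. The gain would then be at most
$$\|L\|^p+o(1)+Cxy-c(x^p+y^p)\le1+o(1).$$

So the spike is a remaining token $i$. Apply Proposition 10(b) to the visible kernel with $e=g_i$. If $\zeta$ bounds the error from this gadget's earlier steps, then $\nu\lesssim\|d\|^{1/2}+\zeta^{p-1}$. Hence
$$\|h-g_i\|\lesssim\|d\|^{(q-1)/2}+\zeta.$$
The gain is $1+i\Delta/10+o(1)$, so $i$ is the largest remaining index. Proposition 10(a), applied with $e$ a maximizer, gives uniqueness. Summing over nine steps and using $q>5$ proves the error bound. ∎

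In the next statement, constants may depend on $\mu$.

**Proposition 14.** *Let $e=u\otimes v$ be visible and supported on $X\times Y$, with $\|e\|\ge j^\tau$. Suppose that $\Gamma(M),D_M(e)\lesssim\gamma$ and $\gamma\|e\|^p=o(1)$. Let $V=M+L+E$ be a position with*
$$L=(u+\alpha r_*)\otimes(v+\alpha'c_*)-e,\quad\|\alpha v\|=\mu,\quad\|L\|^p=1+C_0\gamma,\quad\|E\|\le\gamma,$$
*where $C_0$ is a large constant. Then the next step is unique and visible. It leaves $M-h_0+E$ plus an error of rank $O(1)$ and norm $O(\gamma^{1/p})$. Here $h_0$ is supported on $X\times Y$, and $e-h_0$ is a sum of two rank-one kernels $e'$ with*
$$D_M(e')\lesssim\gamma,\qquad\|e'\|\lesssim\gamma^{1/p}\|e\|^2.$$

*Proof.* By Proposition 6, the rank-one kernel $e+L$ gains at least $\|L\|^p-O(\gamma)>1$. Off the spare row and column, every rank-one kernel gains at most $O(\gamma)$. So a maximizer $h$ is within $O(\gamma^{1/p})$ of $L$ on that row and column. Its restriction $h_0$ to $X\times Y$ gains at least $-O(\gamma)$, whence $D_M(h_0)\lesssim\gamma$. On the gadget rows and columns, optimality gives $\|h\|\lesssim\|E\|$. This proves the claim about the error.

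Averaging $h$ over the spare row and column shows that $h_0=\lambda u_1\otimes v_1$. Here $u_1,v_1$ approximate $u,v$ with relative error $O(\gamma^{1/p})$. The corner of $L$ is $\asymp1/\|e\|$, so $\lambda=1+O(\gamma^{1/p}\|e\|)$. Write
$$e-h_0=(u-u_1)\otimes v+u_1\otimes(v-\lambda v_1).$$
Both terms have the stated norm. Pointwise,
$$|u_1v|\le2|uv|+2|u_1v_1|+4|u_1-u||v_1-v|.$$
Hence $D_M(u_1\otimes v)\lesssim\gamma+\gamma^2\|e\|^p\lesssim\gamma$, and the same bound follows for both terms.

Finally, $\Gamma(V-h)\lesssim\gamma$ by Proposition 6(b). For two maximizers, the quantity in Proposition 10(a) is $\lesssim\gamma^{(2-p)/p}\gamma^{1/q}\|e\|=\gamma^{1/p}\|e\|=o(1)$. So they coincide. ∎

*Proof of Theorem 5.* Start with $V=M=f_{t_0}$ and $j=t_0$. *Move $t$* changes $M$ from $f_t$ to $f_{t+1}$. We maintain $t\le j\le t^{1+3\tau}$. In unit $j$, the bounds $A,\gamma$ for this move then satisfy $A\gamma\le t^{-10\tau}$ and $\gamma\le t^{-5\tau}$. We keep $E$ as a list of $O(j)$ rank-one terms. The list is *clean* if every term has unscaled norm at most $t^{-40q}$.

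**Jobs.** A job starts from a clean list. It runs one gadget carrying a change to $M$ or $L$ of norm at most $j^{-\tau}$, possibly followed by the step of Proposition 14. It then cleans the list as follows.

Call the gadgets preceding the job *old*. On their rows and columns, $V$ has unscaled norm $O(t^{2-40q})$. A greedy step never increases the norm on a set of rows or columns. So, as long as new arms avoid the old gadgets, each error splits into a part avoiding them and a remainder of rank $O(1)$ and unscaled norm $O(t^{2-40q})$.

Split the parts of the first kind into rank-one terms and remove them by further gadgets, recursively. Their norms in the current unit start below $j^{-\tau}$ and are squared in each generation, up to constants. So $O(1)$ generations bring them below the tolerance. Then remove the remainders in the same way. A job uses $O(1)$ gadgets.

**Subtracting one kernel.** Let $e$ have rank one, with $\|e\|^p\lesssim A$ and $\Gamma(M),D_M(e)\lesssim\gamma$. If $\|e\|\le 2j^\tau$, subtract it in $O(j^{2\tau})$ equal jobs. By Proposition 6(b), $\Gamma(M)\lesssim\gamma$ throughout.

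Otherwise put $j_*=j+\lceil j^{2\tau}\rceil$ and work in unit $j_*$. Build the border of Proposition 14 by jobs. First write the row $\alpha v$, and then increase $\alpha'$ until $\|L\|^p=1-C_0\gamma$. Keep each increment below both $j^{-\tau}$ and the gap $1-\|L\|^p$ left after it. This takes $O(j^\tau+\log t)$ jobs. Errors are quadratic in the increments, so between gadgets
$$\Gamma(V)\le\|L\|^p+O(\gamma+\|E\|)<1\le\sigma_j/\sigma_{j_*}.$$
Thus Proposition 13 applies throughout.

Now run gadgets carrying zero, which create no error, and let gadget $j_*-1$ raise $\|L\|^p$ to $1+C_0\gamma$. Proposition 14 applies. After cleaning, it remains to subtract two rank-one kernels, each smaller than $e$ by a factor $O(t^{-8\tau})$.

**One move.** We have $|G_{f_t}(e_t)|\le\gamma$, because $G_{f_t}(e_t)=-G_{f_{t+1}}(-e_t)$. So $D_{f_t}(e_t)\lesssim\gamma$. Apply the procedure above to $e_t$, and recursively to the kernels it leaves. Since $\|e_t\|\le t^2$ in the current unit, the recursion has bounded depth. Proposition 6(b) therefore preserves the hypotheses with uniform constants. The move ends with $M=f_{t+1}$ and $L=0$, after $O(j^{2\tau})$ gadgets. Before the next move, use gadgets to remove the terms that exceed the new tolerance.

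**Counting.** Cleaning between moves replaces a term of unscaled norm $x$ by $O(1)$ terms of norm at most $x^{3/2}$. So a term has $(\log t)^{O(1)}$ descendants by move $t$. Hence $j\le t_0+tj^{2\tau}(\log t)^{O(1)}$, which maintains $j\le t^{1+3\tau}$. Running at least one gadget per move ensures $j\ge t$.

Each gadget $j$ either has arms of unscaled norm at most $j^{-9q}$, or has arms of norm $o(\sigma_j^{1/p})$ that meet only the $O(1)$ gadgets of its own job. This proves (5).

Put $f=f_{t_0}+\sum_{j\ge t_0}K_j$. The summands have disjoint supports, and $\sum_j\|K_j\|^p\lesssim\sum_{j\ge t_0}\sigma_j=o(1)$. By Propositions 12–14, the steps described above form the unique run of Algorithm 1 on $f$. After move $t$, the residual on $X\times Y$ differs from $f_{t+1}$ by a kernel whose norm tends to zero. Residual norms do not increase, so all of them are at least $\limsup_t\|f_t\|$. ∎

### A.4 Proof of Theorem 1

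Apply Theorem 5 to the path of Theorem 4, with $t_0$ far along the subsequence on which the norms converge. The resulting row and column spaces are standard, $\sigma$-finite and atomless. After a change of density, each is isomorphic to $[0,1]$. The induced isometry onto $L_p([0,1]^2)$ preserves rank-one kernels. ∎

### A.5 Proof of Corollary 2

Take $f$ from Theorem 1 with parameter $\delta/2$. Choose $r$ so that $f$ is within $\delta\|f\|/2$ of a kernel of rank $r$. Let $f^{(N)}$ be the average of $f$ over dyadic squares of side $2^{-N}$, viewed as a matrix. Averaging is a contraction and does not increase rank. So $f^{(N)}$ has the required rank-$r$ approximation for large $N$, and a run on this matrix is also a run in $L_p([0,1]^2)$.

Since $f^{(N)}\to f$, best rank-one approximations of $f^{(N)}$ form a minimizing sequence for $f$. Every weak limit point is the unique minimizer, and uniform convexity gives convergence in norm. By induction, the first $T$ residuals of any runs on $f^{(N)}$ converge to those of $f$. Take $N$ large. ∎
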